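\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{alg}{Algorithm}
\newcommand{\E}{\mathbb E}
\newcommand{\hE}{\widehat{\mathbb E}}
\newcommand{\tE}{\widetilde{\mathbb E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\bP}{\mathbf P}
\newcommand{\bQ}{\mathbf Q}

\title{Statistical and Computational Limits of Variable Clustering\\ for Matrix Valued Data with Unknown Noise Dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent The rows and columns of a random matrix can be clustered from its covariance when the noise entries are independent. In applications the noise is itself correlated along rows and columns, and its covariance competes with that of the clusters. We determine when exact recovery remains possible, for any number of balanced clusters and any latent covariance. Consider $n$ samples of a $p\times p$ matrix with clusters of size about $m$ and noise level $\sigma^2$. Suppose that the noise covariance is within spectral distance $\delta$ of an unknown Kronecker product; $\delta=\sigma^2$ allows every dependence pattern. We show that the minimax separation is, up to constants,
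\[
\frac{\delta}{m^{3/2}}+\frac{\sigma^2}{m}\sqrt{\frac{\log p}{np}}+\frac{\sigma^2\log p}{np}.
\]
Unknown row and column correlations therefore cost nothing statistically, and only the non-separable part of the noise limits identifiability. We then give a polynomial-time hierarchical algorithm that succeeds at separation $\delta/m^{3/2}+\sigma^2\log p/(m\sqrt n)$ once $n\gtrsim\log^2p$. It learns indefinite weight matrices by semidefinite programming, and needs no initial estimate or stability condition. A lower bound for low-degree polynomials matches its second term up to logarithmic factors, already for $\delta=0$.
\end{abstract}

{\small\noindent\textit{Keywords}: Clustering, matrix data, dependent noise, separable covariance, minimax optimality, computational lower bound}

\section{Introduction}

In many studies each subject contributes a matrix, such as expression levels of genes across tissues or activity of brain regions across tasks. One often wants to group the rows and the columns. When the data have been centered, the groups must be read from the covariance. For this purpose Lee, Deng and Ning (2021) introduced the model
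\begin{equation}\label{model}
X=\Theta+\Gamma\in\mathbb R^{p\times q},\qquad \Theta=AZB^T .
\end{equation}
Here $A$ and $B$ are the membership matrices of $K_1$ row clusters and $K_2$ column clusters, $Z$ is a centered latent matrix, and $\Gamma$ is noise. Their optimality theory takes the entries of $\Gamma$ to be independent. Data of this kind, however, commonly show correlation along both rows and columns (Efron, 2009; Allen and Tibshirani, 2010), and it need not come from clusters. Signal and nuisance are then two summands of one covariance matrix, so that even infinitely many samples may fail to tell them apart. The goal of this paper is to find which kinds of dependence are harmful, and by how much.

In the literature, dependent noise in variable clustering has been treated as a perturbation. Bunea et al.\ (2020) allow small off-diagonal noise covariances for vector data. Lee, Deng and Ning (2021, Section 6.1) work with $\E(XWX^T)$ for a positive semi-definite weight $W$. They require the separation to exceed the largest covariance difference in $\E(\Gamma W\Gamma^T)$, which does not decrease with $n$, and they impose a stability condition on the estimated weight. For independent noise, statistical and computational thresholds have been studied in tensor block models (Han et al., 2022) and in biclustering (Even, Giraud and Verzelen, 2025). Work on matrix factor models allows cross-sectional dependence, typically for a few factors that dominate the noise in the row and column covariance matrices (Yu et al., 2022; Chen and Fan, 2023). Recent variants treat weak loadings (Hou, Gao and Tsay, 2026) and grouped loadings (arXiv:2612.15700). In our setting the number of factors may be proportional to $p$, and both of these covariance matrices may be exact multiples of the identity.

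We observe $n$ independent copies of (\ref{model}), where $Z$ and $\Gamma$ are independent, centered and Gaussian, and $K_1,K_2\ge2$. The covariance of $Z$ is unrestricted. We fix a constant $\beta\ge3$ and assume the following.
\begin{itemize}
\item[(A1)] Row clusters have sizes in $[m_1,\beta m_1]$ and column clusters have sizes in $[m_2,\beta m_2]$, for integers $m_1,m_2$.
\item[(A2)] The covariance of $\mathrm{vec}(\Gamma)$ is $\sigma^2U\otimes V+R$, where $\|R\|\le\delta\le\sigma^2$, $0\preceq U\preceq I_p$, $0\preceq V\preceq I_q$, and the diagonal entries of $U$ and $V$ are at least $1/\beta$.
\end{itemize}
The matrices $U,V,R$ are unknown. The case $\delta=0$ is matrix normal noise. The case $\delta=\sigma^2$ contains every noise covariance of operator norm at most $2\sigma^2$. Following Bunea et al.\ (2020), we measure separation by
\[
\Delta_r=\min_{a\nsim b}\frac1q\,\E\|\Theta_{a\cdot}-\Theta_{b\cdot}\|^2,\qquad
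\Delta_c=\min_{j\nsim l}\frac1p\,\E\|\Theta_{\cdot j}-\Theta_{\cdot l}\|^2 ,
\]
where $a\nsim b$ means that $a$ and $b$ lie in different clusters.

Our first contribution is the minimax separation for exact recovery, up to constants, for every $\delta\in[0,\sigma^2]$ when $p\asymp q$. Dependence adds the single term $\delta/(m_2\sqrt{m_1})$ to the row separation needed under white noise. Below this term the rows are not identifiable. The unknown matrices $U$ and $V$ add nothing, although they have order $p^2+q^2$ free entries and $n$ may be logarithmic.

Our second contribution is a polynomial-time algorithm. For $p\asymp q$ it recovers both partitions when
\[
\Delta_r\gtrsim\frac{\delta}{m_2\sqrt{m_1}}+\frac{\sigma^2\log p}{\sqrt{nm_1m_2}}
\]
and the symmetric condition holds for $\Delta_c$. It uses weights with negative eigenvalues to cancel the separable noise. It learns them from a semidefinite relaxation of the row and column partitions jointly, and relearns them on ever smaller submatrices to pass from approximate to exact recovery.

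Our third contribution is a low-degree lower bound at $\sigma^2/\sqrt{nm_1m_2}$. It indicates that the algorithm cannot be improved in polynomial time beyond logarithmic factors. It also indicates that, with many clusters, unknown separable noise has a polynomial computational cost despite having no statistical cost. We are not aware of earlier matching bounds for this model under unknown dependence.

Section \ref{sec:method} describes the algorithm. Section \ref{sec:theory} states the guarantees and the lower bounds, and Section \ref{sec:disc} discusses their limits. All proofs are in the Supplementary Material.

\medskip\noindent\textbf{Notation.} We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms, and $\|\cdot\|_{(L)}$ for the sum of the $L$ largest singular values. Matrices are vectorized by rows. The \emph{averaging projector} of a partition is the orthogonal projector onto the vectors that are constant on its groups. Put
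\[
m=\min(m_1,m_2),\qquad \mu=\sqrt{m_1m_2},\qquad \lambda=\log(pq),\qquad \omega=(p+q)/\sqrt{pq}.
\]
The symbol $\hE$ denotes the average over the samples in use. For symmetric $Y$ and $W$, let $F_X(Y,W)=\hE\tr(X^TYXW)$, and define $F_\Theta$ and $F_\Gamma$ likewise. Constants $C,C_i,c_0$ depend only on $\beta$, and $C$ may change from line to line.

\section{Methodology}\label{sec:method}

\subsection{Signed Weights}

Suppose first that $\delta=0$. For any symmetric $W$,
\[
\E(XWX^T)=A\,\E(ZB^TWBZ^T)A^T+\sigma^2\tr(VW)\,U .
\]
Since $U$ is unrestricted, discarding the diagonal does not remove the second term. The term does vanish if $\tr(VW)=0$. Let $Q$ be the averaging projector of the column clusters, and take
\[
W=Q-w(I-Q),\qquad w=\tr(VQ)/\tr\{V(I-Q)\}.
\]
This weight keeps the whole signal, because $\Theta(I-Q)=0$. Its negative part measures $U$ on within-cluster contrasts and subtracts it. Masak and Panaretos (2023) use a related device, shifted partial traces, to separate a separable covariance from a banded one. Our difficulty is that $Q$ is unknown. Estimating it calls for the corresponding row weight, which is unknown too.

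\subsection{Learning the Weight}

We estimate both projectors together. Consider a submatrix of size $g_1\times g_2$, called a \emph{tile}, and put $L_i=\lfloor g_i/m_i\rfloor$. Let $(\bP,\bQ)$ be a pair of random symmetric matrices of sizes $g_1$ and $g_2$, with expectation $\tE$. Write
\[
P=\tE\bP,\qquad Q=\tE\bQ,\qquad M=\tE(\bP\otimes\bQ).
\]
We call the pair \emph{feasible} if $P$ and $Q$ have nonnegative entries and unit row sums, and
\begin{equation}\label{sdp}
\begin{gathered}
\tE\bP^2=P,\qquad\tE\bQ^2=Q,\qquad\tE(\tr\bP-L_1)^2=\tE(\tr\bQ-L_2)^2=0,\\
0\preceq M\preceq P\otimes I,\qquad M\preceq I\otimes Q.
\end{gathered}
\end{equation}
Only first and second moments appear, and every positive semi-definite moment matrix is realized by a Gaussian pair. Maximizing a linear function of $M$ is thus a semidefinite program of polynomial size. It couples two copies of the $K$-means relaxation of Peng and Wei (2007) through a moment matrix in the sense of Lasserre (2001). Note that $0\preceq P\preceq I$, since $I-P=\tE(I-\bP)^2$, and similarly for $Q$.

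The two lines of (\ref{sdp}) control different errors. The second bounds the bias due to $R$. The first lets us bound the sampling error after the rearrangement of Van Loan and Pitsianis (1993), under which a Kronecker product has rank one. There $M$ has nuclear norm at most $\sqrt{L_1L_2}$, whereas $\|M\|_*=L_1L_2$. This rearrangement also underlies Kronecker PCA (Tsiligkaridis and Hero, 2013) and sum-of-squares certificates for tensor PCA (Hopkins, Shi and Steurer, 2015).

As in the PECOK method of Bunea et al.\ (2020), we subtract an estimate of the noise covariance from the objective. Given $(P,Q)$, define on the tile
\begin{equation}\label{pilot}
\begin{gathered}
\hat U=\hE\,X(I-Q)X^T,\qquad \hat V=\hE\,X^T(I-P)X,\\
\hat\tau=\max\Big\{F_X(I-P,I-Q),\frac{\sigma^2g_1g_2}{4\beta^2}\Big\},\qquad
\hat\Omega=\frac{\hat U\otimes\hat V}{\hat\tau},\qquad
\hat w=\min\Big\{\frac{\tr(Q\hat V)}{\hat\tau},\frac{2\beta}{m_2}\Big\}.
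\end{gathered}
\end{equation}

\begin{alg}[Weights on a tile]\label{alg1}
Let $\hat\Sigma=\hE\,\mathrm{vec}(X)\mathrm{vec}(X)^T$ on the tile, and start from $\hat\Omega=0$.
\begin{itemize}
\item[(1)] Repeat $\lceil\log_2n\rceil$ times: maximize $\langle\hat\Sigma-\hat\Omega,M\rangle$ over feasible pairs, and update (\ref{pilot}) with the means $(P,Q)$ of the maximizer.
\item[(2)] Return $P$, $Q$, and the weights $W=Q-\hat w(I-Q)$ and $W^+=Q+\hat w(I-Q)$ for clustering rows. The weights for clustering columns are formed from $P$ symmetrically.
\end{itemize}
\end{alg}

\subsection{Hierarchical Clustering via Trimmed Covariance Differences}\label{sec:split}

Let $G$ be a set of rows, and let $W,W^+$ be $q\times q$ weights. For row vectors write
\[
\langle x,y\rangle_W=\hE\,xWy^T,\qquad |x|_+^2=\langle x,x\rangle_{W^+}.
\]
Put $r=2\sigma(\tr W^+)^{1/2}$ and $h=\lceil m_1/2\rceil$. For $a,b\in G$, consider the scores
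\[
z_c=\langle X_{a\cdot}-X_{b\cdot},X_{c\cdot}\rangle_W,\qquad
c\in\mathcal N_a=\{c\in G:|X_{c\cdot}-X_{a\cdot}|_+\le6r\}.
\]
Let $\mathrm{tCOD}(a,b)$ be the $h$th largest score minus the $h$th smallest, or $\infty$ if $|\mathcal N_a|<h$. This is a trimmed form of the covariance difference (COD) of Bunea et al.\ (2020). Trimming discards the few rows whose noise is strongly correlated with that of $a$ or $b$. The restriction to $\mathcal N_a$ discards rows whose latent variables would inflate the variance.

To \emph{split $G$ at level $\alpha$}, join $a$ and $b$ whenever
\[
|X_{a\cdot}-X_{b\cdot}|_+\le2r\quad\text{and}\quad\max\{\mathrm{tCOD}(a,b),\mathrm{tCOD}(b,a)\}\le2\alpha,
\]
and return the connected components. Sets of columns are split symmetrically. Define
\[
\rho_r=\frac{\delta}{m_2\sqrt{m_1}}+\frac{\sigma^2\omega\lambda}{\sqrt{nm_1m_2}},\qquad
\rho_c=\frac{\delta}{m_1\sqrt{m_2}}+\frac{\sigma^2\omega\lambda}{\sqrt{nm_1m_2}}.
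\]

\begin{alg}[Divisive hierarchical algorithm]\label{alg2}
Transpose if necessary so that $q/m_2\le p/m_1$. Let $s_*$ be the largest power of two not exceeding $q/m_2$. Divide the sample into $2\log_2s_*+4$ folds of equal size $n_0$, discarding any remainder. Start with one group of rows and one group of columns.
\begin{itemize}
\item[(1)] For $s=1,2,4,\dots,s_*$:
\begin{itemize}
\item[(a)] Pack the row groups into \emph{bands}. Close a band as soon as it has at least $p/s$ rows, and add any leftover groups to the last band. Do the same for the columns with $q/s$.
\item[(b)] On a new fold, run Algorithm \ref{alg1} on every tile formed by a row band and a column band.
\item[(c)] On another new fold, split every row band at level $C_1q\rho_r$, using the block diagonal weights assembled from its tiles. Split every column band at level $C_1p\rho_c$. The components are the new groups.
\end{itemize}
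\item[(2)] On a new fold, run Algorithm \ref{alg1} on the whole matrix. Replace $Q$ by the averaging projector of the column groups, and recompute $\hat w,W,W^+$. On the last fold, split the set of all rows at level $C_1q\rho_r$. Return these row groups and the column groups.
\end{itemize}
\end{alg}

The inputs are $m_1,m_2,\beta,\sigma$ and the bound $\delta$. The running time is polynomial in $n,p,q$. As is customary we treat semidefinite programs as solved exactly; an error of $\sigma^2/n$ in the objective would not affect the proofs.

\section{Theoretical Guarantees}\label{sec:theory}

\subsection{Clustering Consistency of Algorithm \ref{alg2}}

\begin{theorem}\label{thm:poly}
There are constants $C_1,C_2$ with the following property. Assume (A1), (A2),
\[
m\ge C_2,\qquad n\ge C_2\,\omega^2\lambda^2\max(m_1/m_2,m_2/m_1),\qquad
\Delta_r\ge C_2\rho_r,\qquad\Delta_c\ge C_2\rho_c .
\]
Then Algorithm \ref{alg2} recovers both partitions with probability at least $1-1/(pq)$.
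\end{theorem}

The latent covariance may be singular, and its eigenvalues may be of entirely different sizes. In particular, a weight that retains most of the signal can still erase the difference between two given clusters. This is why the weights are relearned on smaller tiles, where that difference is a larger share of what remains to be explained.

\begin{remark}\label{rem:compare}
Suppose that $p=q$, all clusters have size $m$, and $Z$ has i.i.d.\ entries, so that $\Delta_r=\Delta_c=\Delta$. Let $R=0$ and $V=I$, and let neighboring rows of the noise have a fixed nonzero correlation. However large $n$ is, the dependent noise theorem of Lee, Deng and Ning (2021) requires $\Delta\gtrsim\sigma^2$ with the identity weight, and $\Delta\gtrsim\sigma^2/m$ with their optimal weight built from the true $B$. Theorem \ref{thm:poly} requires $\Delta\gtrsim\sigma^2\log p/(m\sqrt n)$. Without using separability at all, it requires $\Delta\gtrsim\sigma^2/m^{3/2}$ once $n\ge m\log^2p$.
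\end{remark}

\subsection{Minimax Optimality}

\begin{theorem}\label{thm:stat}
Assume (A1), (A2), $m\ge C$ and $n\ge C\lambda$. There is an estimator, given $K_1,K_2,m_1,m_2,\beta,\sigma$, that recovers both partitions with probability at least $1-1/(pq)$ whenever
\begin{align*}
\Delta_r&\ge C\Big\{\frac{\delta}{m_2\sqrt{m_1}}+\sigma^2\sqrt{\frac{\omega\lambda}{nqm_1m_2}}+\frac{\sigma^2\lambda}{nq}\Big\},\\
\Delta_c&\ge C\Big\{\frac{\delta}{m_1\sqrt{m_2}}+\sigma^2\sqrt{\frac{\omega\lambda}{npm_1m_2}}+\frac{\sigma^2\lambda}{np}\Big\}.
\end{align*}
\end{theorem}

The estimator compares candidate partitions two at a time, in the manner of Birg\'e (2006), and takes exponential time. Each comparison uses signed weights whose negative parts are orthogonal to both candidates. It does not need to know $\delta$.

\begin{theorem}\label{thm:lower}
Let $p=K_1m_1\ge C$ and $q=K_2m_2$, with $K_1,K_2,m_1\ge2$. Suppose that
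\[
0<\Delta\le c_0\Big\{\frac{\delta}{m_2\sqrt{m_1}}+\sigma^2\sqrt{\frac{\log p}{nqm_1m_2}}+\frac{\sigma^2\log p}{nq}\Big\}.
\]
Then every estimator of the row partition errs with probability at least $1/2$ under some model satisfying (A1), (A2) and $\Delta_r\ge\Delta$. This holds even if $B$ is known and $\Delta_c$ is required to be arbitrarily large. If $\Delta\le\delta/(m_2\sqrt{m_1})$, two such models with different row partitions give $X$ the same law.
\end{theorem}

For $p\asymp q$, Theorem \ref{thm:lower} and its transpose match both conditions of Theorem \ref{thm:stat} up to constants. The last two terms of the lower bound arise under white noise, and are the matrix analogues of those in Bunea et al.\ (2020, Theorem 3.2). If moreover $\delta\asymp\sigma^2$ and $n\gtrsim\max(m_1,m_2)\log^2p$, the first terms dominate $\rho_r$ and $\rho_c$. Algorithm \ref{alg2} is then itself minimax optimal.

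\subsection{Computational Optimality}

For smaller $\delta$ or $n$ there is a gap between Theorems \ref{thm:poly} and \ref{thm:stat}. We examine it in the low-degree framework; see Kunisky, Wein and Bandeira (2022).

\begin{theorem}\label{thm:ld}
Let $m\ge C\lambda$, let $p/(4m_1)$ and $q/(4m_2)$ be integers larger than one, and let $0<\Delta\le\sigma^2/\{4\max(m_1,m_2)\}$. There is a prior on models satisfying (A2) with $\delta=0$ that has the following properties.
\begin{itemize}
\item[(i)] With probability at least $1-1/(pq)$, (A1) holds and $\Delta_r,\Delta_c\ge\Delta$.
\item[(ii)] Let $\mathbb P_1$ be the resulting law of the $n$ samples, and let $\mathbb P_0$ make all entries i.i.d.\ $N(0,\sigma^2-\Delta)$. If $D\le\min(p,q)$ and $\zeta=16D^4nm_1m_2\Delta^2/\sigma^4<1$, then every polynomial $f$ of degree at most $D$ satisfies
\[
(\E_1f-\E_0f)^2\le\frac{\zeta}{1-\zeta}\operatorname{Var}_0f .
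\]
\end{itemize}
\end{theorem}

Thus polynomials of degree $D$ cannot detect the clusters when $\Delta\ll\sigma^2/(D^2\sqrt{nm_1m_2})$. In this range the upper bound on $\Delta$ in the theorem is automatic under the sample size condition of Theorem \ref{thm:poly}. For polylogarithmic $D$ and $p\asymp q$, the threshold matches the second term of $\rho_r$ up to logarithmic factors.

Exact recovery is at least as hard as this detection problem with $2n$ samples. Cluster each half of the sample, randomly relabeling the rows of the second half beforehand and undoing the relabeling afterwards. Declare a signal if the two row partitions agree and have between $2$ and $p/2$ groups. Under $\mathbb P_0$ this has probability $O(1/p)$. Low-degree bounds are standard evidence of hardness, but they do not prove it for all algorithms, and the heuristic has exceptions (Buhai et al., 2025).

\begin{remark}
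In the construction, $U$ and $V$ cancel the signal along every row and every column. Two entries of $X$ are correlated only if they share neither. This explains the computational cost of dependence. In the setting of Remark \ref{rem:compare} but with white noise, the identity weight of Lee, Deng and Ning (2021) succeeds at $\Delta\asymp\sigma^2\sqrt{\log p/(np)}$. This is far below $\sigma^2/(m\sqrt n)$ when $m\ll\sqrt{p/\log p}$.
\end{remark}

\section{Discussion}\label{sec:disc}

For a random vector, an unknown noise covariance can absorb any sufficiently weak cluster structure. For a random matrix, the separable part of the noise cannot, because it is also present in the contrasts that carry no signal. Our results quantify this statistically and computationally.

Several limits should be noted. The upper bounds allow rectangular matrices, but we have matched them for all $\delta$ only when $p\asymp q$. We assume Gaussian data, balanced clusters, and separation in both directions. We use $\Delta_r$ rather than the MCOD metric of Lee, Deng and Ning (2021). The two have the same order for i.i.d.\ latent entries but not in general, and our class charges non-separable heteroscedasticity to $\delta$. Their theorem for independent noise is therefore not a special case of ours. Finally, the semidefinite program is large and we report no numerical experiments. A faster method with the same guarantee would be useful.

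\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}
Allen, G. I. and Tibshirani, R. (2010). Transposable regularized covariance models with an application to missing data imputation. \emph{Ann. Appl. Stat.} 4.

Birg\'e, L. (2006). Model selection via testing: an alternative to (penalized) maximum likelihood estimators. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 42.

Buhai, R.-D., Hsieh, J.-T., Jain, A. and Kothari, P. K. (2025). The quasi-polynomial low-degree conjecture is false. \emph{FOCS}.

Bunea, F., Giraud, C., Luo, X., Royer, M. and Verzelen, N. (2020). Model assisted variable clustering: minimax-optimal recovery and algorithms. \emph{Ann. Statist.} 48.

Chen, E. Y. and Fan, J. (2023). Statistical inference for high-dimensional matrix-variate factor models. \emph{J. Amer. Statist. Assoc.} 118.

Efron, B. (2009). Are a set of microarrays independent of each other? \emph{Ann. Appl. Stat.} 3.

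\emph{Estimation and inference for matrix factor models with unknown loading groups} (2026). arXiv:2612.15700.

Even, B., Giraud, C. and Verzelen, N. (2025). Computational lower bounds in latent models: clustering, sparse-clustering, biclustering. arXiv:2506.13647.

Han, R., Luo, Y., Wang, M. and Zhang, A. R. (2022). Exact clustering in tensor block model: statistical optimality and computational limit. \emph{J. R. Stat. Soc. B} 84.

Hopkins, S. B., Shi, J. and Steurer, D. (2015). Tensor principal component analysis via sum-of-squares proofs. \emph{COLT}.

Hou, W., Gao, Z. and Tsay, R. S. (2026). Supervised factor-augmented matrix regression with weak factors. arXiv:2611.08941.

Kunisky, D., Wein, A. S. and Bandeira, A. S. (2022). Notes on computational hardness of hypothesis testing: predictions using the low-degree likelihood ratio. In \emph{Mathematical Analysis, its Applications and Computation}. Springer.

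Lasserre, J. B. (2001). Global optimization with polynomials and the problem of moments. \emph{SIAM J. Optim.} 11.

Lee, I., Deng, S. and Ning, Y. (2021). Optimal variable clustering for high-dimensional matrix valued data. arXiv:2112.12909.

Masak, T. and Panaretos, V. M. (2023). Random surface covariance estimation by shifted partial tracing. \emph{J. Amer. Statist. Assoc.} 118.

Peng, J. and Wei, Y. (2007). Approximating $K$-means-type clustering via semidefinite programming. \emph{SIAM J. Optim.} 18.

Pisier, G. (2014). Random matrices and subexponential operator spaces. \emph{Israel J. Math.} 203.

Rudelson, M. and Vershynin, R. (2013). Hanson--Wright inequality and sub-Gaussian concentration. \emph{Electron. Commun. Probab.} 18.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.} 12.

Tsiligkaridis, T. and Hero, A. O. (2013). Covariance estimation in high dimensions via Kronecker product expansions. \emph{IEEE Trans. Signal Process.} 61.

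Van Loan, C. F. and Pitsianis, N. (1993). Approximation with Kronecker products. In \emph{Linear Algebra for Large Scale and Real-Time Applications}. Kluwer.

Yu, L., He, Y., Kong, X. and Zhang, X. (2022). Projected estimation for large-dimensional matrix factor models. \emph{J. Econometrics} 229.
\par}

\newpage
\appendix
\noindent\textbf{\Large Supplementary Material}

\section{Preliminaries}

In Sections A--C we rescale so that $\sigma=1$. The noise covariance then has norm at most $2$. Note that (A2) is inherited by submatrices. Averages are over $n_0\ge C\lambda$ samples, with $n_0=n$ in Section C. ``With high probability'' (w.h.p.) means with failure probability at most $Ce^{-5\lambda}$. We use five standard facts.

For symmetric $Y$ and $W$, (A2) gives
\begin{equation}\label{mean}
|\E F_\Gamma(Y,W)-\tr(UY)\tr(VW)|=|\langle R,Y\otimes W\rangle|\le\delta\|Y\|_*\|W\|_* .
\end{equation}
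For fixed $Y$ and $W$, the Hanson--Wright inequality (Rudelson and Vershynin, 2013) gives, with probability at least $1-2e^{-t}$,
\begin{equation}\label{hw}
|(F_\Gamma-\E F_\Gamma)(Y,W)|\le C\|Y\|_F\|W\|_F\sqrt{t/n_0}+C\|Y\|\|W\|\,t/n_0 .
\end{equation}
By the chi-square tail bound, w.h.p.\ all pairs of entries satisfy
\begin{equation}\label{latent}
\tfrac12\E(\Theta_{aj}-\Theta_{bl})^2\le\hE(\Theta_{aj}-\Theta_{bl})^2\le\tfrac32\E(\Theta_{aj}-\Theta_{bl})^2 .
\end{equation}
We assume (\ref{latent}) on every fold, and otherwise condition on the latent variables.

On a tile, put $S_1=\hE\,\Theta\Theta^T$ and $S_2=\hE\,\Theta^T\Theta$. If $Q$ is symmetric with unit row sums, then
\begin{equation}\label{lap}
\tr S_2(I-Q)=\tfrac12\sum_{j,l}Q_{jl}\,\hE\|\Theta_{\cdot j}-\Theta_{\cdot l}\|^2 ,
\end{equation}
and similarly for rows.

Finally, let $\tau\ge\tau_0>0$ and $0\le w=x/\tau\le\bar w$. Then $\hat w=\min\{\hat x/\max(\tilde\tau,\tau_0),\bar w\}$ satisfies
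\begin{equation}\label{clip}
|\hat w-w|\le(|\hat x-x|+\bar w|\tilde\tau-\tau|)/\tau_0 ,
\end{equation}
because each truncation moves its argument toward the target.

\section{Clustering Consistency}

Algorithm \ref{alg2} uses at most $C\lambda$ folds. Put
\[
\xi=\omega\sqrt{\lambda/n_0},\qquad\epsilon=\delta/\mu^2+\xi/\mu .
\]
For large $C_2$, the assumptions of Theorem \ref{thm:poly} give
\[
n_0\ge C\lambda,\qquad \xi\le C\omega\lambda/\sqrt n\le m/\mu\le1,\qquad \epsilon\le2/m,\qquad\epsilon\le C\min(\rho_r,\rho_c).
\]
Call a tile \emph{regular} if its row and column sets are unions of true clusters and $g_1+g_2\le(\beta+2)\omega\sqrt g$, where $g=g_1g_2$. Such a tile has at most $L_1$ row clusters and $L_2$ column clusters, so $\operatorname{rank}S_i\le L_i$. Also $g_i/(2m_i)\le L_i\le g_i/m_i$.

In Sections B.1 and B.2 all matrices are restricted to a fixed regular tile. We write
\[
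F_X=F_\Theta+2H+F_\Gamma,\qquad H(Y,W)=\hE\tr(\Theta^TY\Gamma W).
\]

\subsection{Uniform Concentration}

\begin{lemma}\label{lem:conc}
There are matrices $T_1,T_2\succeq I$ with $\tr(T_1-I)\le L_2$ and $\tr(T_2-I)\le L_1$, and a number $\nu$ with $\nu^2(L_1+L_2)\le C\epsilon g$, such that w.h.p.\ the following hold for all symmetric $Y,W$.
\begin{itemize}
\item[(i)] $|(F_\Gamma-\E F_\Gamma)(Y,W)|\le C\xi\sqrt g\,\|Y\|_F\|W\|_F$.
\item[(ii)] $|(F_\Gamma-\E F_\Gamma)(Y,I)|\le C\xi g_2\|Y\|_*$ and $|(F_\Gamma-\E F_\Gamma)(I,W)|\le C\xi g_1\|W\|_*$.
\item[(iii)] $|H(Y,W)|\le\nu\|T_1^{1/2}Y\|_F\|S_2^{1/2}W\|_F$ and $|H(Y,W)|\le\nu\|S_1^{1/2}Y\|_F\|T_2^{1/2}W\|_F$.
\end{itemize}
\end{lemma}

\begin{proof}
We use Theorem 1.5 of Tropp (2012). For fixed $d\times d'$ matrices $B_j$ and independent standard normal $\gamma_j$, it states that
\[
\mathbb P\Big(\Big\|\sum\gamma_jB_j\Big\|\ge t\Big)\le(d+d')e^{-t^2/(2v)},\qquad v=\max\Big(\Big\|\sum B_jB_j^T\Big\|,\Big\|\sum B_j^TB_j\Big\|\Big).
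\]
Let $k=\lceil10\lambda\rceil$. For fixed $g_1\times g_2$ matrices $J_1,\dots,J_{n_0}$ we claim that
\begin{equation}\label{series}
\Big(\E\Big\|\sum_iJ_i\otimes\Gamma_i\Big\|^k\Big)^{1/k}
\le C\sqrt{\lambda(g_1+g_2)}\,\max\Big(\Big\|\sum_iJ_iJ_i^T\Big\|,\Big\|\sum_iJ_i^TJ_i\Big\|\Big)^{1/2}.
\end{equation}
If the noise has i.i.d.\ $N(0,2)$ entries, this follows by integrating the tail bound. In general, such noise is obtained by adding an independent centered Gaussian matrix to each $\Gamma_i$. By Jensen's inequality this can only increase the left side.

(i) The best constant in the bilinear inequality is $n_0^{-1}\|\sum_i(\Gamma_i\otimes\Gamma_i-\E\,\Gamma_i\otimes\Gamma_i)\|$. We decouple, as is usual for such sums (cf.\ Pisier, 2014). Let $\Gamma_i'$ be independent copies. Replacing each expectation by $\Gamma_i'\otimes\Gamma_i'$ can only increase the $L^k$ norm. By rotation invariance of the pair, $\Gamma_i\otimes\Gamma_i-\Gamma_i'\otimes\Gamma_i'$ has the law of $\Gamma_i\otimes\Gamma_i'+\Gamma_i'\otimes\Gamma_i$.

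Now apply (\ref{series}) conditionally, with $J_i=\Gamma_i'$. The two square roots on its right side are norms of Gaussian matrices of sizes $g_1\times n_0g_2$ and $n_0g_1\times g_2$. By the same comparison with i.i.d.\ entries, and since $k\le n_0$, their $L^k$ norms are at most $C\sqrt{n_0(g_1+g_2)}$. Markov's inequality bounds the constant by $C(g_1+g_2)\sqrt{\lambda/n_0}\le C\xi\sqrt g$.

(ii) Apply (\ref{hw}) with $Y=uu^T$, $W=I$ and $t=C(g_1+\lambda)$, for $u$ in a $1/4$-net of the unit sphere. Since $g_1/g_2\le C\omega^2$, this gives
\[
\|\hE\,\Gamma\Gamma^T-\E\,\Gamma\Gamma^T\|\le Cg_2(\xi+\xi^2)\le C\xi g_2 .
\]
The second bound is symmetric.

(iii) Let $\bar\Theta_i=\Theta_i(S_2^\dagger)^{1/2}$, where $\dagger$ denotes the pseudo-inverse. Put $T_1=I+\hE\,\bar\Theta\bar\Theta^T$ and $J_i=T_1^{-1/2}\bar\Theta_i$. Then $\tr(T_1-I)=\operatorname{rank}S_2\le L_2$, and both $\hE JJ^T$ and $\hE J^TJ$ are at most $I$. Since $\Theta_i=T_1^{1/2}J_iS_2^{1/2}$,
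\[
|H(Y,W)|=\big|\hE\tr\{J^T(T_1^{1/2}Y)\Gamma(WS_2^{1/2})\}\big|
\le\|\hE\,J\otimes\Gamma\|\,\|T_1^{1/2}Y\|_F\|S_2^{1/2}W\|_F .
\]
By (\ref{series}), w.h.p.\ the first factor is at most $\nu=C\sqrt{\lambda(g_1+g_2)/n_0}$. Moreover $\nu^2(L_1+L_2)\le C\xi^2g/m\le C\xi g/\mu$. The second bound is symmetric.
\end{proof}

\subsection{Analysis of Algorithm \ref{alg1}}

We work on the event of Lemma \ref{lem:conc}, so this subsection is deterministic. Say that $(P,Q)$ has \emph{loss at most $e$} if
\[
0\preceq P\preceq I,\quad0\preceq Q\preceq I,\quad\tr P\le L_1,\quad\tr Q\le L_2,
\]
and both $\tr S_1(I-P)$ and $\tr S_2(I-Q)$ are at most $eg$. Define
\[
\kappa(\hat\Omega)=\sup|\langle\hat\Omega-U\otimes V,M\rangle| ,
\]
where the supremum is over feasible pairs.

\begin{lemma}\label{lem:pilot}
If $(P,Q)$ has loss at most $e$, then the quantities in (\ref{pilot}) and $W=Q-\hat w(I-Q)$ satisfy
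\[
\kappa(\hat\Omega)\le Cg(\epsilon+e/m+e^2),\qquad|\tr(VW)|\le Cg_2\{e+\epsilon+(\delta+\xi)/m_2\}.
\]
\end{lemma}

\begin{proof}
Put $\tau_U=\tr U(I-P)$, $\tau_V=\tr V(I-Q)$ and $\tau=\tau_U\tau_V$. As $m\ge2\beta$, we have $g_1/(2\beta)\le\tau_U\le g_1$ and $g_2/(2\beta)\le\tau_V\le g_2$. Let
\[
D_1=\hat U-\tau_VU,\qquad D_2=\hat V-\tau_UV,\qquad x_i=m_i(e+\epsilon)+\delta+\xi .
\]
For a projector $Y$ of rank at most $L_1$,
\[
\tr(YD_1)=F_X(Y,I-Q)-\tr(UY)\tau_V .
\]
The signal part is at most $eg$. By (iii) and $(I-Q)^2\preceq I-Q$, the cross part is at most $2\nu\sqrt{(L_1+L_2)eg}\le C(e+\epsilon)g$ in absolute value. By (\ref{mean}), (ii) and (i), the noise part is at most $\delta L_1g_2+C\xi L_1g_2+C\xi\sqrt{gL_1L_2}$ in absolute value. Treating positive and negative eigenvalues separately, and arguing symmetrically for $D_2$, we get
\[
\|D_1\|_{(L_1)}\le CL_1g_2x_1,\qquad\|D_2\|_{(L_2)}\le CL_2g_1x_2 .
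\]
The number $\tilde\tau=F_X(I-P,I-Q)$ satisfies $\tilde\tau-\tau=\tr(I-P)D_1=\tr(I-Q)D_2$. Since $\|D_i\|_*\le(g_i/L_i)\|D_i\|_{(L_i)}$,
\[
|\hat\tau-\tau|\le|\tilde\tau-\tau|\le Cg\min(x_1,x_2).
\]

Next, every feasible $M$ and all symmetric $Y_1,Y_2$ satisfy
\begin{equation}\label{kyfan}
|\langle Y_1\otimes Y_2,M\rangle|\le\|Y_1\|_{(L_1)}\|Y_2\|_{(L_2)} .
\end{equation}
To see this, let $y_i$ be the $L_i$th singular value of $Y_i$, and let $Y_i'$ be the positive part of $|Y_i|-y_iI$. Then $|Y_i|\preceq Y_i'+y_iI$ and $\tr Y_i'+L_iy_i=\|Y_i\|_{(L_i)}$. As $M\succeq0$, the left side of (\ref{kyfan}) is at most $\langle(Y_1'+y_1I)\otimes(Y_2'+y_2I),M\rangle$. Since $M\preceq I$, and $\tr\bP=L_1$ and $\tr\bQ=L_2$ almost surely, the four terms are bounded by
\[
\tr Y_1'\tr Y_2',\qquad y_2L_2\tr Y_1',\qquad y_1L_1\tr Y_2',\qquad y_1y_2L_1L_2 .
\]
This proves (\ref{kyfan}). Apply it to each term of
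\[
\hat\tau(\hat\Omega-U\otimes V)=D_1\otimes\tau_UV+\tau_VU\otimes D_2+D_1\otimes D_2+(\tau-\hat\tau)U\otimes V .
\]
As $\hat\tau\ge g/(4\beta^2)$, we obtain $\kappa(\hat\Omega)\le CL_1L_2(x_1+x_2+x_1x_2)$. The first claim follows from $L_1L_2\le g/\mu^2$, $\delta+\xi\le2$ and $\epsilon\le1$.

For the second claim, let $w=\tr(VQ)/\tau_V\le2\beta/m_2$. We have
\[
|\tr(Q\hat V)-w\tau|=|\tr(QD_2)|\le\|D_2\|_{(L_2)}\le Cgx_2/m_2 .
\]
So (\ref{clip}) gives $|\hat w-w|\le Cx_2/m_2$. Finally, $\tr(VW)=\tau_V(w-\hat w)$.
\end{proof}

\begin{lemma}\label{lem:sdp}
The output $(P,Q)$ of Algorithm \ref{alg1} has loss at most $C\epsilon$.
\end{lemma}

\begin{proof}
Refine the true partitions of the tile arbitrarily into exactly $L_1$ and $L_2$ groups. Their averaging projectors $(P^*,Q^*)$ form a deterministic feasible pair, and $P^*\Theta=\Theta Q^*=\Theta$. Consider one iteration, with correction $\hat\Omega$ and maximizer $(\bP,\bQ)$. Let
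\[
\ell=\max\{\tr S_1(I-P),\tr S_2(I-Q)\}.
\]
We compare the objective at the two pairs.

For the signal, $M\preceq P\otimes I$ and $M\preceq I\otimes Q$ give $F_\Theta(P^*,Q^*)-\tE F_\Theta(\bP,\bQ)\ge\ell$.

For the cross term, $H(P^*,Q^*)=H(I,I)$ and $H(Y,I)=H(Y,Q^*)$ for every $Y$. Hence
\[
H(P^*,Q^*)-H(\bP,\bQ)=H(I-\bP,Q^*)+H(\bP,I-\bQ).
\]
The first line of (\ref{sdp}) gives
\[
\tE\|T_1^{1/2}\bP\|_F^2=\tr(T_1P)\le L_1+L_2,\qquad\tE\|S_2^{1/2}(I-\bQ)\|_F^2=\tr S_2(I-Q)\le\ell .
\]
Likewise $\|T_2^{1/2}Q^*\|_F^2\le L_1+L_2$ and $\tE\|S_1^{1/2}(I-\bP)\|_F^2\le\ell$. By (iii) and the Cauchy--Schwarz inequality, the expected difference is at most $2\nu\sqrt{(L_1+L_2)\ell}\le C\sqrt{\epsilon g\ell}$ in absolute value.

For the noise, every feasible pair has $M\succeq0$, $\tr M=L_1L_2$ and $\tE\|\bP\|_F\|\bQ\|_F\le\sqrt{L_1L_2}$. So (i) gives
\[
|\tE F_\Gamma(\bP,\bQ)-\langle\hat\Omega,M\rangle|\le\kappa(\hat\Omega)+\delta L_1L_2+C\xi\sqrt{gL_1L_2}\le\kappa(\hat\Omega)+C\epsilon g .
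\]

Optimality now yields $\ell\le C\sqrt{\epsilon g\ell}+2\kappa(\hat\Omega)+C\epsilon g$, and hence $\ell\le C\{\epsilon g+\kappa(\hat\Omega)\}$. Let $e_t=\ell/g$ at iteration $t$. Since $\kappa(0)\le L_1L_2$, Lemma \ref{lem:pilot} gives a constant $C_3$ with
\[
e_1\le C_3(\epsilon+\mu^{-2}),\qquad e_{t+1}\le C_3(\epsilon+e_t/m+e_t^2).
\]
If $m\ge2C_3(1+5C_3)$, induction shows that $e_t\le2C_3\epsilon+2^{1-t}C_3\mu^{-2}\le5C_3/m$. At $t=\lceil\log_2n\rceil$ this gives $e_t\le C\epsilon$, because $\xi\ge1/n$.
\end{proof}

\subsection{Analysis of One Split}

Let $G$ be a union of true row clusters. Let $Q,W,W^+$ be block diagonal, with blocks formed as in Algorithm \ref{alg1} from pairs of loss at most $C\epsilon$ on regular tiles that partition $G\times\{1,\dots,q\}$. We condition on the fold that produced them. Put $k_0=\tr W^+$. By construction and Lemma \ref{lem:pilot},
\begin{equation}\label{weights}
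\begin{gathered}
|W|\preceq W^+\preceq I,\qquad W\succeq I-2(I-Q),\qquad1\le k_0\le Cq/m_2,\\
|\tr(VW)|\le Cq\{\epsilon+(\delta+\xi)/m_2\}.
\end{gathered}
\end{equation}
On the new fold, write $\theta_a$ and $\Gamma_a$ for the rows of $\Theta$ and $\Gamma$, and $\theta_k$ for the common row of cluster $k$. Call cluster $k$ \emph{bad} if $\langle\theta_k,\theta_k\rangle_{I-Q}>q\Delta_r/32$, and \emph{good} otherwise.

\begin{lemma}\label{lem:split}
Split $G$ at level $\alpha=C_1q\rho_r$, where $C_1$ is large and $C_2>32C_1$. W.h.p.\ every component is a union of true clusters, and in any component with more than one cluster at least half of the clusters are bad.
\end{lemma}

\begin{proof}
We have $\E|\Gamma_a|_+^2\le2k_0$. By Gaussian concentration and $n_0\ge C\lambda$, w.h.p.\ $|\Gamma_a|_+\le r$ for all $a$. This has three consequences. Rows of one cluster satisfy $|X_{a\cdot}-X_{b\cdot}|_+\le2r$. Any pair satisfying this has $|\theta_a-\theta_b|_+\le4r$. Finally,
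\[
\{c\in G:|\theta_c-\theta_a|_+\le4r\}\subseteq\mathcal N_a\subseteq\{c\in G:|\theta_c-\theta_a|_+\le8r\}.
\]
For such a pair $a,b$ and $c\in\mathcal N_a$, write
\begin{align*}
z_c={}&\langle\Gamma_a-\Gamma_b,\theta_a\rangle_W+\langle\theta_a-\theta_b,\theta_c\rangle_W\\
&+\langle\Gamma_a-\Gamma_b,\theta_c-\theta_a\rangle_W+\langle\theta_a-\theta_b,\Gamma_c\rangle_W+\langle\Gamma_a-\Gamma_b,\Gamma_c\rangle_W .
\end{align*}
The first term does not depend on $c$; call it $z_0$. For fixed $x$, the variable $\langle x,\Gamma_c\rangle_W$ is centered Gaussian with variance at most $2|x|_+^2/n_0$, since $W^2\preceq W^+$. Use this and (\ref{hw}), with a union bound over all triples. W.h.p.\ the second line is then within
\[
C\sqrt{k_0\lambda/n_0}\le Cq\xi/\mu
\]
of $N_{ac}-N_{bc}$, where $N$ is the restriction of $\E(\Gamma W\Gamma^T)$ to $G$. The displayed inequality uses $m_1\le p\le\omega^2q$.

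By (\ref{mean}) and (\ref{weights}), $\|N\|\le|\tr(VW)|+\delta k_0\le C\sqrt{m_1}\,q\rho_r$. The vector $(N_{ac}-N_{bc})_c$ has squared length at most $2\|N\|^2$. So fewer than $m_1/2$ of its entries exceed $2\|N\|/\sqrt{m_1}$ in absolute value. For large $C_1$, therefore,
\begin{equation}\label{scores}
|z_c-z_0-\langle\theta_a-\theta_b,\theta_c\rangle_W|\le\alpha\quad\text{for all but at most $h-1$ indices }c\in\mathcal N_a .
\end{equation}
If $a$ and $b$ are in one cluster, (\ref{scores}) gives $\mathrm{tCOD}(a,b)\le2\alpha$, and likewise with $a,b$ exchanged. They are thus joined, which proves the first claim.

Now let $a$ and $b$ be any joined pair. Each cluster within $4r$ of $\theta_a$ lies in $\mathcal N_a$, and has at least $m_1-h+1\ge h$ indices satisfying the bound in (\ref{scores}). For any two such clusters $k,l$, it follows that
\[
|\langle\theta_a-\theta_b,\theta_k-\theta_l\rangle_W|\le\mathrm{tCOD}(a,b)+2\alpha\le4\alpha .
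\]
Say that two clusters \emph{touch} if they are equal or some edge joins them. Suppose that cluster $j$ touches both $k$ and $l$. Apply the last display with $a$ in cluster $j$, once with $b$ in cluster $k$ and once with $b$ in cluster $l$. Subtracting gives $|\langle\theta_k-\theta_l,\theta_k-\theta_l\rangle_W|\le8\alpha$. On the other hand, if $k\ne l$ are both good, (\ref{weights}) and (\ref{latent}) give
\[
\langle\theta_k-\theta_l,\theta_k-\theta_l\rangle_W\ge\frac{q\Delta_r}2-2\cdot4\cdot\frac{q\Delta_r}{32}=\frac{q\Delta_r}4>8\alpha .
\]
Hence no cluster touches two distinct good clusters. In a component with several clusters, every good cluster therefore has a bad neighbor, and these neighbors are distinct.
\end{proof}

\subsection{Proof of Theorem \ref{thm:poly}}

We show by induction that the following holds at the start of round $s$:
\begin{quote}
Every group is a union of true clusters. A group with more than one cluster has at most $p/s$ rows, respectively $q/s$ columns.
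\end{quote}
This is trivial for $s=1$. Suppose it holds for some $s\le s_*$. A single row cluster has at most $\beta m_1\le\beta p/s$ rows. Every row band therefore has between $p/s$ and $(\beta+2)p/s$ rows, and likewise for columns. So all tiles are regular. They depend only on earlier folds, and Lemmas \ref{lem:conc}--\ref{lem:sdp} apply conditionally on those folds.

Fix a row band $G$. By Lemma \ref{lem:sdp}, the values $\tr S_2(I-Q)$ of its tiles sum to at most $C\epsilon|G|q$. The entries of $Q$ are nonnegative. By (\ref{lap}) and (\ref{latent}), the corresponding sum on the fold used for splitting is at most three times as large. That is,
\[
\sum_{a\in G}\langle\theta_a,\theta_a\rangle_{I-Q}\le C\epsilon|G|q .
\]
Bad clusters thus contain at most $C\epsilon|G|/\Delta_r$ rows in total. By Lemma \ref{lem:split} and (A1), a component with several clusters has at most $1+\beta$ times that many rows. This is at most $p/(2s)$ when $C_2$ is large. The argument for columns is symmetric, and the induction is complete.

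After round $s_*$, a column group with several clusters would have at most $q/(2s_*)<m_2$ elements, which is impossible. So the column partition is exact. In step (2), the new $Q$ has trace $K_2\le L_2$ and satisfies $\Theta(I-Q)=0$. The pair $(P,Q)$ still has loss at most $C\epsilon$, and no row cluster is bad. By Lemma \ref{lem:split} the row partition is exact.

We have used at most $C\lambda pq$ events of high probability. Since $pq\ge C_2^2$, the total failure probability is at most $1/(pq)$. \qed

\section{Minimax Upper Bound}

\subsection*{Proof of Theorem \ref{thm:stat}}

\emph{The estimator.} A candidate $\pi=(P,Q)$ consists of the averaging projectors of partitions into exactly $K_1$ and $K_2$ groups. Given a second candidate $\pi'=(P',Q')$, let $P_\circ=(P+P')/2$, and let $P_\perp$ project onto the orthogonal complement of the sum of the ranges of $P$ and $P'$. Define $Q_\circ$ and $Q_\perp$ likewise. With $\hat\tau=\max\{F_X(P_\perp,Q_\perp),pq/(4\beta^2)\}$, put
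\[
\hat w=\min\Big\{\frac{F_X(P_\perp,Q_\circ)}{\hat\tau},\frac{2\beta}{m_2}\Big\},\qquad
\hat w'=\min\Big\{\frac{F_X(P_\circ,Q_\perp)}{\hat\tau},\frac{2\beta}{m_1}\Big\},
\]
\[
\Psi(\pi,\pi')=F_X(P-P',\,Q_\circ-\hat wQ_\perp)+F_X(P_\circ-\hat w'P_\perp,\,Q-Q').
\]
Since $\Psi$ is antisymmetric, at most one $\pi'$ satisfies $\Psi(\pi,\pi')<0$ for all $\pi\ne\pi'$. The estimator returns this candidate if it exists. We show that the truth $\pi^*=(P^*,Q^*)$ has this property.

\medskip\emph{Geometry.} Fix $\pi\ne\pi^*$, and put $Y_1=P-P^*$ and $Y_2=Q-Q^*$. Let $d_1$ and $d_2$ be the numbers of misclassified rows and columns under the best matching of labels. Write $I_k$ for the group matched with the true row cluster $G_k$, and $\phi_k$ for the angle between their indicator vectors. Then $\sin^2\phi_k\le|I_k\triangle G_k|/m_1$, and the integers $|I_k\triangle G_k|$ sum to $2d_1$. Hence
\begin{equation}\label{geom}
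\|Y_1\|_*\le2\sum_k\sin\phi_k\le\frac{4d_1}{\sqrt{m_1}},\qquad
\|Y_1\|_F^2=2K_1-2\tr(PP^*)\le2\sum_k\sin^2\phi_k\le\frac{4d_1}{m_1}.
\end{equation}

Assign each group of $P$ to a true cluster with which it has the largest intersection. Let $d'$ count the rows outside the cluster assigned to their group. By (\ref{lap}) and (\ref{latent}), $\tr S_1(I-P)\ge q\Delta_rd'/4$. If $u$ clusters receive no group, then $um_1\le d'$. Reassigning $u$ groups produces a bijection at a cost of at most $u\beta m_1$ further rows. So $d_1\le(1+\beta)d'$. The same argument applies to columns, and therefore
\begin{equation}\label{loss}
\ell:=\hE\|\Theta-P\Theta Q\|_F^2\ge\max\{\tr S_1(I-P),\tr S_2(I-Q)\}\ge\frac{d_1q\Delta_r+d_2p\Delta_c}{8(1+\beta)} .
\end{equation}

\medskip\emph{Stochastic terms.} We have $Y_1\otimes Q_\circ+P_\circ\otimes Y_2=P\otimes Q-P^*\otimes Q^*$ and $P_\perp\Theta=\Theta Q_\perp=0$. Thus
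\begin{align*}
\Psi(\pi,\pi^*)={}&-\ell-2\hE\langle\Theta-P\Theta Q,\Gamma\rangle\\
&+F_\Gamma(Y_1,Q_\circ-\hat wQ_\perp)+F_\Gamma(P_\circ-\hat w'P_\perp,Y_2).
\end{align*}
Let $d=d_1+d_2\ge1$ and $t=8\lambda d$. At most $e^{2\lambda d}$ candidates have given $(d_1,d_2)$. A bounded number of events of failure probability $2e^{-t}$ per candidate therefore hold for all candidates w.h.p.

The second term is centered Gaussian with variance at most $8\ell/n$. It is thus at most $\ell/2+8t/n$.

For the third term, put $k=q/m_2$, which bounds both $\|Q_\circ\|_*$ and $\|Q_\circ\|_F^2$. Let
\[
\mathcal E_1=\delta k\|Y_1\|_*+\|Y_1\|_F\sqrt{kt/n}+t/n .
\]
As $m\ge4\beta$, we have $\tau_V:=\tr(VQ_\perp)\ge q/(2\beta)$ and $\tr(UP_\perp)\ge p/(2\beta)$. In particular $w:=\tr(VQ_\circ)/\tau_V\le2\beta/m_2$. Apply (\ref{mean}) and (\ref{hw}) to $(Y_1,Q_\circ)$ and $(Y_1,Q_\perp)$. Since $0\le\hat w\le2\beta/m_2$,
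\[
|F_\Gamma(Y_1,Q_\circ-\hat wQ_\perp)-\tr(UY_1)\,\tau_V(w-\hat w)|\le C\mathcal E_1 .
\]
Apply them also to $(P_\perp,Q_\circ)$ and $(P_\perp,Q_\perp)$, where $F_X=F_\Gamma$. Then (\ref{clip}) gives
\[
\tau_V|w-\hat w|\le C\{\delta k+\sqrt{kt/(np)}+t/(np)\}.
\]
Since $|\tr(UY_1)|\le\|Y_1\|_*\le\sqrt p\,\|Y_1\|_F\le p$, the third term is at most $C\mathcal E_1$. The fourth term is symmetric.

Using (\ref{geom}), we conclude that
\[
\Psi(\pi,\pi^*)\le-\frac\ell2+C\Big\{\frac{\delta d_1q}{m_2\sqrt{m_1}}+\frac{\delta d_2p}{m_1\sqrt{m_2}}
+\sqrt{\frac{\lambda}{nm_1m_2}}\big(\sqrt{qd_1d}+\sqrt{pd_2d}\big)+\frac{\lambda d}n\Big\}.
\]
The inequality $2\sqrt{d_1d_2}\,(pq)^{1/4}\le d_1\sqrt q+d_2\sqrt p$ gives
\[
\sqrt{qd_1d}+\sqrt{pd_2d}\le C\sqrt\omega\,(d_1\sqrt q+d_2\sqrt p).
\]
By (\ref{loss}) and the separation conditions, $\Psi(\pi,\pi^*)<0$. \qed

\section{Lower Bounds}

\subsection{Proof of Theorem \ref{thm:lower}}

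Fix $A$ and $B$ with equal cluster sizes. Let $Z_{kl}=\sqrt{\Delta/2}\,\gamma_{kl}+\eta\gamma'_l$, with independent standard normal variables $\gamma_{kl},\gamma_l'$. Then $\Delta_r=\Delta$, and $\Delta_c$ is as large as we wish for large $\eta$. The contribution of $\gamma'$ to $X$ does not depend on $A$.

Let $A'$ be obtained by exchanging two rows $a\in G_1$ and $b\in G_k$, $k\ne1$. Let $v$ be the indicator of $G_1\setminus\{a\}$ minus that of $G_k\setminus\{b\}$. The covariances $S$ and $S'$ of $\mathrm{vec}(\Theta)$ under $A$ and $A'$ satisfy
\[
S-S'=\frac\Delta2\{v(e_a-e_b)^T+(e_a-e_b)v^T\}\otimes BB^T .
\]
Consequently $\|S-S'\|\le\Delta m_2\sqrt{m_1}$ and $\|S-S'\|_F^2\le2\Delta^2qm_1m_2$.

Suppose that $\Delta\le\delta/(m_2\sqrt{m_1})$. Give the two models the noise covariances
\[
\tfrac12\sigma^2I+\tfrac12(S'-S)\qquad\text{and}\qquad\tfrac12\sigma^2I+\tfrac12(S-S').
\]
Both are positive semi-definite and satisfy (A2) with $U=I/2$ and $V=I$. The two laws of $X$ coincide, so every estimator errs with probability at least $1/2$ under one of them.

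Otherwise, for $c_0\le1/3$, the value $\Delta$ is at most $3c_0$ times one of the last two terms in the theorem. Take noise covariance $\sigma^2I$, fix $a$, and let $b$ vary. This gives at least $p/2$ distinct partitions. The symmetrized Kullback--Leibler divergence between $N(0,\Sigma)$ and $N(0,\Sigma')$ is
\[
\tfrac12\tr\{\Sigma^{-1}(\Sigma'-\Sigma)\Sigma'^{-1}(\Sigma'-\Sigma)\}\le\|\Sigma'-\Sigma\|_F^2/(2\sigma^4)
\]
when $\Sigma,\Sigma'\succeq\sigma^2I$. For $n$ samples, each alternative is thus within divergence $n\Delta^2qm_1m_2/\sigma^4$ of the model with $A$. Revealing $Z$ can only increase the divergence, and gives the second bound $nq\Delta/\sigma^2$. One of the two bounds is at most $3c_0\log p$. By Fano's inequality, the largest error probability is at least
\[
1-\frac{3c_0\log p+\log2}{\log(p/2)}\ge\frac12
\]
for small $c_0$ and large $p$. \qed

\subsection{Proof of Theorem \ref{thm:ld}}

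\emph{The prior.} Partition the rows uniformly at random into groups of size $4m_1$, and give each row an independent uniform sign. Let $\tilde A$ be the signed membership matrix. Construct $\tilde B$ independently, with groups of size $4m_2$. Put $t=\Delta/\sigma^2$. Let $\Theta=\tilde A\tilde Z\tilde B^T$, where $\tilde Z$ has i.i.d.\ $N(0,\sigma^2t(1-t))$ entries, and take
\[
U=I-t\tilde A\tilde A^T,\qquad V=I-t\tilde B\tilde B^T,\qquad R=0 .
\]
Since $4t\max(m_1,m_2)\le1$, condition (A2) holds.

This is model (\ref{model}) with two clusters per group, one for each sign. The size of a row cluster is Binomial$(4m_1,1/2)$. By Hoeffding's inequality it lies in $[m_1,3m_1]$ except with probability $2e^{-m_1/2}$, and similarly for columns. Both separations are at least $2\sigma^2t(1-t)\ge\Delta$. This proves (i).

\medskip\emph{The covariance.} Write $\tilde A\tilde A^T=I+A^\circ$ and $\tilde B\tilde B^T=I+B^\circ$, where $A^\circ$ and $B^\circ$ have zero diagonal. On expanding the covariance of $X$, the terms in $A^\circ\otimes I$ and $I\otimes B^\circ$ cancel. What remains is
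\[
\operatorname{Cov}\{\mathrm{vec}(X)\mid\tilde A,\tilde B\}=\sigma^2\{(1-t)I+tA^\circ\otimes B^\circ\}.
\]
After rescaling, the whole sample is $N(0,I)$ under $\mathbb P_0$. Under $\mathbb P_1$ it is conditionally $N(0,I+\Lambda)$, with $\Lambda=sI_n\otimes A^\circ\otimes B^\circ$ and $s=t/(1-t)\le2t$.

\medskip\emph{Hermite expansion.} Let $H_\gamma$ be the Hermite polynomials, indexed by multi-indices, so that $H_\gamma/\sqrt{\gamma!}$ are orthonormal under $\mathbb P_0$. By the Cauchy--Schwarz inequality,
\[
(\E_1f-\E_0f)^2\le\operatorname{Var}_0f\ \sum_{k=1}^Db_k,\qquad b_k=\sum_{|\gamma|=k}\frac{(\E_1H_\gamma)^2}{\gamma!}.
\]
For $x\sim N(0,I+\Lambda)$ we have $\E\exp(u^Tx-\|u\|^2/2)=\exp(u^T\Lambda u/2)$. Differentiating at $u=0$ shows that $b_k=0$ for odd $k$, and that
\[
b_{2l}=\frac1{(2l)!}\sum_{y_1,\dots,y_{2l}}\Big(\sum_\pi\E\prod_{\{i,j\}\in\pi}\Lambda_{y_iy_j}\Big)^2 .
\]
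Here $\pi$ ranges over the pairings of $\{1,\dots,2l\}$, and each $y_i$ is a (sample, row, column) index.

Expand the square and fix two pairings $\pi,\pi'$. The sum over $y$ is $s^{2l}$ times the product of a sample factor, a row factor and a column factor. The sample factor is at most $n^l$. The row factor is
\[
\sum_{a_1,\dots,a_{2l}}\ \E\prod_{\{i,j\}\in\pi}A^\circ_{a_ia_j}\ \ \E\prod_{\{i,j\}\in\pi'}A^\circ_{a_ia_j}.
\]
Because of the signs, a term vanishes unless each row occurs an even number of times. The number $v$ of distinct rows is then at most $l\le p/2$. Because of the zero diagonal, the term also vanishes if $\pi$ or $\pi'$ pairs a row with itself.

In the remaining terms, the graph induced by $\pi$ on the $v$ rows has $v'\le v/2$ components. The first expectation is the probability that each component lies within one group. Placing the rows one at a time bounds it by $(8m_1/p)^{v-v'}\le(8m_1/p)^{v/2}$, since $8m_1\le p$. The same bound holds for $\pi'$.

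There are at most $l^{2l}$ patterns of equalities among $a_1,\dots,a_{2l}$ with $v\le l$, and each is realized by at most $p^v$ tuples. The row factor is therefore at most $(8m_1l^2)^l$. Similarly, the column factor is at most $(8m_2l^2)^l$. The number of pairs $(\pi,\pi')$ is $\{(2l-1)!!\}^2\le(2l)!$. For $2l\le D$ we obtain
\[
b_{2l}\le(64\,l^4ns^2m_1m_2)^l\le\zeta^l .
\]
Summing over $l\ge1$ proves (ii). \qed

\end{document}
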